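\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Active Inference Planning as a\\ Blahut--Arimoto Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of Convergence}
\titlerunning{Active Inference Planning as a Blahut--Arimoto Iteration}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Active inference selects policies by minimizing expected free energy (EFE).
Milosevic, Hinrichs and Scherf showed that, for a fixed model and horizon $T$,
this is a convex Markov decision process, which iterated soft dynamic
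programming with step size $2/(T(T+1))$ solves at rate $O(1/K)$. We give a
short, self-contained proof in the manner of Arimoto's analysis of channel
capacity. It uses only telescoping sums and the nonnegativity of relative
entropy. It gives monotone descent and an explicit last-iterate bound for every
step size up to $1/T$, with no support assumption on the model. Both
conclusions can fail at any larger step size.
\end{abstract}

\section{Introduction}

Soft dynamic programming is a standard tool of reinforcement learning (RL). For
a fixed reward its analysis is short. The log-ratio of the new policy to the
reference policy is a temporal difference, and temporal differences telescope
along a trajectory~\cite{nachum,mei}.

In active inference (AIF)~\cite{dacosta} there is no fixed reward, because the
expected free energy (EFE) contains the entropies of the state marginals that
the policy itself produces. Milosevic, Hinrichs and Scherf~\cite{mhs} showed
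that minimizing the EFE is a convex Markov decision process (MDP). They also
showed that their algorithm MD-AIF, which recomputes the reward before each
soft backward pass, has error $O(1/K)$ after $K$ iterations.

Their proof of this rate~\cite[App.~D]{mhs} has three stages. First, a gradient
computation and a Lagrangian over the flow constraints identify the backward
pass with a mirror descent step. Second, the Hessian of the EFE is compared
with that of the conditional entropy, by splitting the Fisher metric,
linearizing the flow, proving a $\chi^2$ contraction and applying
Cauchy--Schwarz over time. Third, the convergence theorem of Lu, Freund and
Nesterov~\cite{lfn} is invoked.

Our claim is that the telescoping sum from the fixed-reward case lets one
bypass all three stages. Applied to MD-AIF, it gives an exact formula for the
EFE of an \emph{arbitrary} policy (Lemma~\ref{lem:id}). The changing reward
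leaves a single extra term, a sum of $T$ relative entropies between state
marginals. Each lies between zero and the relative entropy between the
trajectory laws (Lemma~\ref{lem:dp}). Evaluating the formula at the next
iterate and at an optimal policy gives the rate. We differentiate nothing and
quote no theorem of optimization. The admissible step size improves from
$2/(T(T+1))$ to $1/T$ along the way.

The rate (Proposition~\ref{prop:rate}) is the result whose proof we simplify.
For completeness we also prove the other two main-text propositions
of~\cite{mhs}, and we keep their numbering.

\section{Related work}

\emph{Convex MDPs and AIF.}
The passage from policies to marginals is classical~\cite{puterman} and
underlies maximum-entropy exploration and convex MDPs~\cite{hazan,zahavy}.
MD-AIF is an instance of MD-CURL, due to Moreno et al.~\cite{moreno}. They prove
an $O(1/\sqrt K)$ rate for Lipschitz objectives, and they observe that their
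regularizer is a relative entropy between trajectory laws. Recent $O(1/K)$
results for related problems~\cite{kubo,flat} go through relative smoothness
and~\cite{lfn}. Of these, \cite{flat} cites the finite-horizon smoothness bound
and treats discounting in an appendix. We have not examined that appendix and
claim nothing about the discounted case.

\emph{Blahut--Arimoto algorithms.}
The plan of our proof is Arimoto's: bound the error of each iterate by the
decrease of a relative entropy, then sum~\cite{arimoto}. The capacity algorithm
of~\cite{arimoto,blahut} has since been given a step size~\cite{matz,rama} and
a backward recursion for channels with feedback~\cite{naiss}, and has been
identified with mirror descent~\cite{he}. The closest abstract result is
Hayashi's~\cite[Lemma~1, Theorem~2]{hayashi}. For an iteration defined by
information projection onto a mixture family, he derives the analogue of our
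Lemma~\ref{lem:id} from the Pythagorean theorem. He obtains a bound of the same
form as ours, taking inequalities like those of Lemma~\ref{lem:dp} as
hypotheses. We read the identity directly off the backward pass, so no
projection has to be introduced or identified.

\emph{The two ingredients.}
Neither is new in isolation. Telescoping the soft Bellman equation is the idea
behind path consistency~\cite{nachum} and the soft sub-optimality lemma
of~\cite{mei}. Bounding a marginal relative entropy by a joint one is the data
processing inequality, which plays the same role in analyses of Sinkhorn's
algorithm~\cite{leger,akl}. Our contribution is to show that these two facts
make up the whole convergence proof for MD-AIF, and that they give its exact
step-size threshold for descent.

\section{Planning with a Fixed Model}\label{sec:setting}

Let $\cS,\cA,\cO$ be finite sets of states, actions and observations, and let
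$T\ge1$. The model consists of an initial law $q_0$, transitions $p(s'|s,a)$
and emissions $p(o|s)$. A policy is a family $\pi=(\pi_t(\cdot|s))_{0\le t<T,\,s\in\cS}$
of distributions on $\cA$. We write $\Pi$ for the set of all policies,
deterministic ones included. A policy has \emph{full support} if all its entries
are positive. Each $\pi\in\Pi$ induces the trajectory law
\begin{equation}\label{eq:law}
q^\pi(\tau)=q_0(s_0)\,p(o_0|s_0)\prod_{t=0}^{T-1}
\pi_t(a_t|s_t)\,p(s_{t+1}|s_t,a_t)\,p(o_{t+1}|s_{t+1}).
\end{equation}
Let $\E_\pi$ be the expectation under $q^\pi$, and let $\rho^\pi_t$ be the law
of $s_t$.

Preferences $\tilde p_t(s,o)$, which do not depend on the policy, enter through
the costs $c_t(s)=-\sum_o p(o|s)\log\tilde p_t(s,o)$, assumed finite. The EFE is
\begin{equation}\label{eq:efe}
\begin{aligned}
\cG(\pi)&=\sum_{t=0}^T\E_\pi\big[\log\rho^\pi_t(s_t)-\log\tilde p_t(s_t,o_t)\big]\\
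&=G_0+\sum_{t=1}^T\E_\pi\big[c_t(s_t)+\log\rho^\pi_t(s_t)\big],
\end{aligned}
\end{equation}
where the $t=0$ term $G_0$ is the same for all policies. This is the planning
problem of~\cite{mhs}, except that we allow zeros in $p$ and $q_0$ (see
Appendix~\ref{app:notation}).

\section{The EFE is Convex in the Marginals}

For a sequence $\mu=(\mu_t)_{t=0}^{T-1}$ of nonnegative functions on
$\cS\times\cA$, put $\rho^\mu_0=q_0$ and
$\rho^\mu_{t+1}(s')=\sum_{s,a}p(s'|s,a)\mu_t(s,a)$. Define
\begin{align*}
\cQ&=\Big\{\mu\ge0:\ \sum_a\mu_t(s,a)=\rho^\mu_t(s)\text{ for all $s$ and all }t<T\Big\},\\
\Gamma(\mu)&=\sum_{t=1}^T\sum_s\rho^\mu_t(s)\big[c_t(s)+\log\rho^\mu_t(s)\big].
\end{align*}
The state--action marginals of a policy are
$\mu^\pi_t(s,a)=\rho^\pi_t(s)\pi_t(a|s)$.

\begin{proposition}[Convex MDP]\label{prop:convex}
The set $\cQ$ is a compact convex polytope, on which $\Gamma$ is continuous and
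convex. The map $\pi\mapsto\mu^\pi$ sends $\Pi$ onto $\cQ$, and
$\cG(\pi)=G_0+\Gamma(\mu^\pi)$. Hence minimizing $\cG$ over $\Pi$ is equivalent
to the convex program $\min_{\cQ}\Gamma$, and a minimizer $\pi^\star$ exists.
\end{proposition}

The proof, in Appendix~\ref{app:convex}, is the usual one. The convergence proof
needs nothing from this proposition beyond the existence of $\pi^\star$.

\section{Soft Updates Minimize the EFE}

\subsection{Convergence of the backward recursion}

Algorithm~\ref{alg} is MD-AIF~\cite[Alg.~1]{mhs} in the present notation. For
$T=\eta=1$ and a single start state, it is the Blahut--Arimoto update for the
channel $a\mapsto s'$, with $c_1(s')$ in the place of $-\log p(s'|a)$.

\begin{algorithm}[ht]
\caption{One iteration $\pi^k\mapsto\pi^{k+1}$ of MD-AIF with step size $\eta$}
\label{alg}
\begin{algorithmic}[1]
\State Compute $\rho^k_t:=\rho^{\pi^k}_t$ for all $t$ by a forward pass, and set $V_T\gets0$
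\For{$t=T-1,\dots,0$}
\State $r_t(s,a)\gets-\sum_{s'}p(s'|s,a)\big[c_{t+1}(s')+\log\rho^k_{t+1}(s')+1\big]$
\State $Q_t(s,a)\gets r_t(s,a)+\sum_{s'}p(s'|s,a)V_{t+1}(s')$
\State $\pi^{k+1}_t(a|s)\gets\pi^k_t(a|s)e^{\eta Q_t(s,a)}\big/\sum_{a'}\pi^k_t(a'|s)e^{\eta Q_t(s,a')}$
\State $V_t(s)\gets\sum_a\pi^{k+1}_t(a|s)\Big[Q_t(s,a)-\eta^{-1}\log\frac{\pi^{k+1}_t(a|s)}{\pi^k_t(a|s)}\Big]$
\EndFor
\end{algorithmic}
\end{algorithm}

We compare two policies through their trajectories and through their state
marginals:
\[
D(\pi\|\bar\pi)=\KL(q^\pi\|q^{\bar\pi}),\qquad
M(\pi\|\bar\pi)=\sum_{t=1}^T\KL(\rho^\pi_t\|\rho^{\bar\pi}_t).
\]

\begin{proposition}[Convergence]\label{prop:rate}
Let $\pi^0$ have smallest entry $\alpha>0$, and let $0<\eta\le1/T$. Along the
iterates of Algorithm~\ref{alg}, $\cG(\pi^k)$ is nonincreasing, and for every
$\pi\in\Pi$ and $K\ge1$,
\begin{equation}\label{eq:rate}
\cG(\pi^K)-\cG(\pi)\ \le\ \frac{D(\pi\|\pi^0)}{\eta K}\ \le\ \frac{T\log(1/\alpha)}{\eta K}.
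\end{equation}
\end{proposition}

The complete proof is in Appendix~\ref{app:rate}. Since $2/(T(T+1))\le1/T$, the
choice $\pi=\pi^\star$ gives the convergence theorem~\cite[Prop.~2]{mhs}. From
the uniform policy with $\eta=1/T$, the error is at most $T^2\log|\cA|/K$. This
is smaller by a factor $(T+1)/2$ than the bound at the step size of~\cite{mhs}.

Because zeros in $p$ are allowed, the proposition also covers deterministic
models and states augmented with the history. The step size $\eta=0.05$ of the
$T=12$ experiment in~\cite{mhs} exceeds the $1/78$ prescribed there, but it
lies below $1/12$.

\subsection{Fixed points when the model is refitted}

When the model is refitted to the deployed policy, \cite{mhs} considers the map
$\mathcal P:\Pi\to\Pi$ given by
$\mathcal P(\pi)_t(a|s)\propto\pi_t(a|s)\exp(\eta Q^\pi_t(s,a))$. Here the
finite values $Q^\pi$ are computed in the model fitted to $\pi$. A fixed point
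is obtained there from a sensitivity assumption and Brouwer's theorem. Neither
is needed.

\begin{proposition}[Fixed points]
However $Q^\pi$ depends on $\pi$, every deterministic policy is a fixed point
of $\mathcal P$.
\end{proposition}

\begin{proof}
Multiplying a point mass by positive weights and normalizing returns the same
point mass. \qed
\end{proof}

In particular, being a fixed point of $\mathcal P$ does not by itself imply
optimality.

\section{A Worst-Case Example}

The bound $M\le TD$ behind Proposition~\ref{prop:rate} is an equality when the
policies differ only in their first action and every later state records that
action. A model of this kind shows that the step size cannot be increased.

\begin{proposition}[The threshold is exact]\label{prop:sharp}
For every $T\ge1$ and $\eta>1/T$, there are a three-state model, preferences
and a full-support $\pi^0$ such that
\[
\cG(\pi^1)>\cG(\pi^0)\qquad\text{and}\qquad
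\cG(\pi^1)-\cG(\pi^\star)>D(\pi^\star\|\pi^0)/\eta
\]
for a minimizer $\pi^\star$. If $\eta\ge2/T$, then moreover $\cG(\pi^k)$ does
not converge to $\cG(\pi^\star)$.
\end{proposition}

The computation is in Appendix~\ref{app:sharp}.

\section{Conclusion}

MD-AIF converges for the same reason as the Blahut--Arimoto algorithm. Its
update satisfies an exact identity in relative entropies, and marginalization
cannot increase relative entropy. The step size is $1/T$ because the EFE
contains $T$ policy-dependent entropies. The argument needs all iterates to
share one model, so it does not address convergence under refitting.

\appendix
\section*{Appendix}

\section{Conventions on zero probabilities}\label{app:notation}

Terms of probability zero are omitted from sums, so $0\log0=0$. Call $(t,s)$
\emph{reachable} if $\rho^\pi_t(s)>0$ for some policy $\pi$. If $\bar\pi$ has
full support, then \eqref{eq:law} shows that $q^\pi(\tau)>0$ implies
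$q^{\bar\pi}(\tau)>0$. Hence $D(\pi\|\bar\pi)$ and $M(\pi\|\bar\pi)$ are finite,
and $\rho^{\bar\pi}_t(s)>0$ at every reachable pair.

We run Algorithm~\ref{alg} at the reachable pairs and leave the policy unchanged
at the others, which no policy visits. Successors of reachable pairs are
reachable. Thus all computed quantities are finite, and every iterate has full
support when $\pi^0$ does. Under the assumptions of~\cite{mhs} every pair is
reachable.

\section{The marginal problem is a convex program}\label{app:convex}

\begin{proof}[of Proposition~\ref{prop:convex}]
The constraints defining $\cQ$ are affine, and by induction they give each
$\mu_t$ total mass one. So $\cQ$ is a compact convex polytope. The function
$\Gamma$ is continuous and convex because $x\log x$ is, and $\rho^\mu_t$ is
linear in $\mu$ for $t\ge1$.

For $\pi\in\Pi$, \eqref{eq:law} gives $\rho^{\mu^\pi}_t=\rho^\pi_t$. Hence
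$\mu^\pi\in\cQ$, and \eqref{eq:efe} reads $\cG(\pi)=G_0+\Gamma(\mu^\pi)$.
Conversely, given $\mu\in\cQ$, let $\pi_t(a|s)=\mu_t(s,a)/\rho^\mu_t(s)$,
choosing $\pi_t(\cdot|s)$ arbitrarily where the denominator vanishes. If
$\rho^\pi_t=\rho^\mu_t$, as holds for $t=0$, then $\mu^\pi_t=\mu_t$ and so
$\rho^\pi_{t+1}=\rho^\mu_{t+1}$. By induction $\mu^\pi=\mu$. A minimizer exists
by compactness. \qed
\end{proof}

\section{One identity gives the rate}\label{app:rate}

We compare $M$ with $D$, sum the update along a trajectory, and then sum over
iterations. The only outside fact used is $\KL\ge0$.

\begin{lemma}[Data processing]\label{lem:dp}
If $\bar\pi$ has full support, then $0\le M(\pi\|\bar\pi)\le T\,D(\pi\|\bar\pi)$
for every $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Factoring both trajectory laws as $q(\tau)=\rho_t(s_t)\,q(\tau|s_t)$ gives
\[
D(\pi\|\bar\pi)=\KL(\rho^\pi_t\|\rho^{\bar\pi}_t)
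+\E_\pi\,\KL\big(q^\pi(\cdot|s_t)\,\|\,q^{\bar\pi}(\cdot|s_t)\big).
\]
Both terms on the right are nonnegative. Sum over $t=1,\dots,T$. \qed
\end{proof}

\begin{lemma}[One-step identity]\label{lem:id}
For each $k$ there is a number $C_k$ such that, for every $\pi\in\Pi$,
\begin{equation}\label{eq:id}
\frac{D(\pi\|\pi^k)-D(\pi\|\pi^{k+1})}{\eta}=C_k-\cG(\pi)+M(\pi\|\pi^k).
\end{equation}
\end{lemma}

\begin{proof}
By line~5 of Algorithm~\ref{alg}, the bracket in line~6 does not depend on $a$.
It therefore equals its average $V_t(s)$, that is,
\[
\frac1\eta\log\frac{\pi^{k+1}_t(a|s)}{\pi^k_t(a|s)}=Q_t(s,a)-V_t(s).
\]
The left side of \eqref{eq:id} is
$\eta^{-1}\E_\pi\log(q^{\pi^{k+1}}/q^{\pi^k})$, and the model factors in
\eqref{eq:law} cancel from this ratio. Under every policy, $s_{t+1}$ is drawn
from $p(\cdot|s_t,a_t)$. So, by lines~4 and~3 and $V_T=0$, the left side equals
\begin{align*}
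\sum_{t=0}^{T-1}\E_\pi\big[Q_t(s_t,a_t)-V_t(s_t)\big]
&=\sum_{t=0}^{T-1}\E_\pi\big[r_t(s_t,a_t)+V_{t+1}(s_{t+1})-V_t(s_t)\big]\\
&=-\sum_{t=1}^{T}\E_\pi\big[c_t(s_t)+\log\rho^k_t(s_t)\big]-T-\E_{q_0}V_0 .
\end{align*}
By \eqref{eq:efe}, the last sum is $\cG(\pi)-G_0-M(\pi\|\pi^k)$. This proves
\eqref{eq:id} with $C_k=G_0-T-\E_{q_0}V_0$, which does not depend on $\pi$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:rate}]
Put $\pi=\pi^{k+1}$ in \eqref{eq:id}. Lemma~\ref{lem:dp} and $\eta\le1/T$ give
\[
\cG(\pi^{k+1})-C_k=M(\pi^{k+1}\|\pi^k)-\eta^{-1}D(\pi^{k+1}\|\pi^k)\le0 .
\]
Using this and $M\ge0$ in \eqref{eq:id}, we get for every $\pi\in\Pi$
\begin{equation}\label{eq:step}
\cG(\pi^{k+1})-\cG(\pi)\le\frac{D(\pi\|\pi^k)-D(\pi\|\pi^{k+1})}{\eta}.
\end{equation}
The choice $\pi=\pi^k$ shows that $\cG(\pi^{k+1})\le\cG(\pi^k)$. Summing
\eqref{eq:step} over $k<K$ therefore gives
\[
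K\big(\cG(\pi^K)-\cG(\pi)\big)\le\sum_{k=0}^{K-1}\big(\cG(\pi^{k+1})-\cG(\pi)\big)
\le\frac{D(\pi\|\pi^0)}{\eta}.
\]
Finally,
$D(\pi\|\pi^0)=\sum_{t<T}\E_\pi\log\frac{\pi_t(a_t|s_t)}{\pi^0_t(a_t|s_t)}\le T\log(1/\alpha)$.
\qed
\end{proof}

\section{Details of the example}\label{app:sharp}

\begin{proof}[of Proposition~\ref{prop:sharp}]
Take $\cS=\{0,1,2\}$, $\cA=\{1,2\}$ and a single observation. The process starts
at $0$, action $a$ leads from $0$ to state $a$, and states $1$ and $2$ are
absorbing. Let $w$ be the distribution on $\{1,2\}$ with log-odds
$\log(w(1)/w(2))=b>0$, and let the preferences over states be
$(\frac12,\frac12w(1),\frac12w(2))$.

Writing $u=\pi_0(\cdot|0)$, we have $\rho^\pi_t=u$ for $t\ge1$. Hence
\[
\cG(\pi)-\min\cG=T\,\KL(u\|w).
\]
At the absorbing states $Q_t$ does not depend on the action, so $V_t=Q_t$
there. It follows that $Q_0(0,a)=T\log(w(a)/u^k(a))+\text{const}$. With
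$x=\eta T>1$, the log-odds $z_k$ of $u^k$ therefore satisfy
\begin{equation}\label{eq:odds}
z_{k+1}-b=(1-x)(z_k-b).
\end{equation}
Choose $z_0=b+b/(x-1)$, so that $z_1=0$. Let $\pi^\star$ play $w$ at the first
step and agree with $\pi^0$ afterwards, so that
$D(\pi^\star\|\pi^0)=\KL(w\|u^0)$. As $b\to\infty$,
\[
\KL(u^0\|w)+\KL(w\|u^0)=(z_0-b)\big(u^0(1)-w(1)\big)\le\frac{b\,e^{-b}}{x-1}\to0,
\]
whereas $\KL(u^1\|w)=\log\cosh(b/2)\to\infty$. Both inequalities thus hold for
large $b$. If $x\ge2$, then \eqref{eq:odds} gives $|z_k-b|\ge|z_0-b|>0$ for all
$k$, so $\KL(u^k\|w)$ stays bounded away from zero. \qed
\end{proof}

\end{document}
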